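# Separoids on a vector space: prediction, perpendicularity and valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dawid's separoid axioms have two standard models on the subspaces of a vector space: linear independence and orthogonal independence. We ask what other models there are, among basic separoids in which every subspace has an independent complement, not necessarily unique. In finite dimension at least three, over any field, those that are strong correspond exactly to a subspace $F$ together with an orthocomplementation of $F$. Over the reals, when $\dim F\ne2$, these are the irrelevance relations of best linear unbiased prediction. Without the strong axiom, we classify those having a countably infinite, independent, exchangeable basis. Each is given by a Prüfer domain, an ideal, and an involution of the quotient ring satisfying a positivity condition. Over the rationals this leaves Euclidean perpendicularity and one separoid for each set of primes, all of them realised by linear forms in independent random variables.

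**Keywords:** best linear unbiased prediction, conditional independence, orthocomplementation, orthogonoid, Prüfer domain, separoid, strong separoid

## Introduction

The formal rules of conditional independence [2,13] were placed in a lattice setting by Dawid [3], under the name *separoid*. He observed that the subspaces of a vector space carry two such structures, linear independence and orthogonal independence. He also introduced the *orthogonoid* axioms as an abstraction of perpendicularity; on a lattice of subspaces these are equivalent to the axioms of a basic separoid [3, section 3.1]. The converse question appears not to have been considered: **which separoids does a vector space carry?**

We study this question under a requirement that both of Dawid's examples meet: every subspace has an independent complement. In statistical language, a residual can always be split off.

If complements are also unique, they form an orthocomplementation. Birkhoff and von Neumann [1] showed that in finite dimension at least three this comes from a Hermitian form; see [11,15] for later developments. But uniqueness amounts to the composition rule, that $x⫫y$ and $x⫫w$ imply $x⫫y+w$. This is not a separoid axiom, and it fails for linear independence. It fails also for Gaussian distributions with flat components [14,16], and for Gaussian measures over local fields [5,6]. These models are known. Our concern is to show how little else the axioms allow.

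Two other lines of work are related. Theorems of Darmois–Skitovich type [7,10] deduce the form of a distribution from the independence of linear forms; here no distribution is given. Categorical treatments [4,17] connect independence with an involution, starting from a specified category of maps; here only the lattice and the relation are given.

The paper has three parts. Part I describes complemented separoids by projections, and finds an additive structure on the different complements of a subspace.

Part II proves three classification theorems for complemented basic separoids.

- In finite dimension at least three, the strong ones are given by an orthocomplemented subspace (theorem 3.1).
- On $\mathbb R^n$, $n\ge3$, those for which independence of lines is a closed relation are given by an inner product (theorem 4.1).
- Those with a countably infinite, independent, exchangeable basis express orthogonality modulo an ideal of a Prüfer domain (theorem 5.1).

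Part III gives statistical and probabilistic interpretations.

# Part I. Abstract structure

Section 1 translates between separoids and families of projections. Section 2 studies the ways in which a complement can be changed.

## 1. Complemented separoids

Let $V$ be a vector space over a field $K$, and $\mathcal L$ its lattice of finite-dimensional subspaces. A ternary relation on $\mathcal L$ is a *separoid* if:

- **P1:** $x⫫y\mid x$;
- **P2:** $x⫫y\mid z\Rightarrow y⫫x\mid z$;
- **P3:** $x⫫y\mid z$ and $w\le y\Rightarrow x⫫w\mid z$;
- **P4:** $x⫫y\mid z$ and $w\le y\Rightarrow x⫫y\mid z+w$;
- **P5:** $x⫫y\mid z$ and $x⫫w\mid y+z\Rightarrow x⫫y+w\mid z$.

It is *strong* if also:

- **P6:** for $z,w\le y$, if $x⫫y\mid z$ and $x⫫y\mid w$ then $x⫫y\mid z\cap w$.

It is *basic* if $x⫫x\mid z$ implies $x\le z$. We write $x⫫y$ for $x⫫y\mid0$. In a basic separoid this forces $x\cap y=0$. In any separoid the statement $x⫫y\mid z$ depends only on $x+z$, $y+z$ and $z$ [3, corollary 2.2 and lemma 1.1].

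**Lemma 1.1.** Suppose $x+y⫫z$. Then the statements $x⫫y$, $\;x⫫y\mid z$ and $x⫫y+z$ are equivalent.

*Proof.* By P2–P4 we have $x⫫z$ and $x⫫z\mid y$. So either of the first two statements gives the third, by P5. The third gives the other two by P3 and P4. □

Call $x_1,\dots,x_k$ *mutually independent* if each is independent of the sum of its predecessors. By lemma 1.1 and P3, this property survives reordering, deleting or merging members. It also survives replacing a member by mutually independent summands. We use these facts freely.

**Definition 1.1.** A *complement* of $x$ in $u$ is a subspace $y$ with $x⫫y$ and $x+y=u$. A separoid is *complemented* if such a $y$ exists whenever $x\le u$ in $\mathcal L$.

### 1.1. Projections

Given a complemented basic separoid and $u\in\mathcal L$, let $E(u)$ be the set of idempotent linear maps $P:u\to u$ with $\operatorname{im}P⫫\ker P$. It is closed under $P\mapsto1-P$, and every subspace of $u$ is the image of one of its members.

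**Lemma 1.2.** For $x,y,z\le u$, we have $x⫫y\mid z$ if and only if some $P\in E(u)$ with image $y+z$ satisfies $Px\le z$.

*Proof.* Given such a $P$, we have $\ker P⫫y\mid z$ and $x\le z+\ker P$, so $x⫫y\mid z$.

Conversely, let $x'$ be a complement of $z$ in $x+z$. From $x'⫫z$ and $x'⫫y\mid z$ we get $x'⫫y+z$. Let $w$ be a complement of $x'+y+z$ in $u$, and let $P$ project onto $y+z$ along $x'+w$. □

**Definition 1.2.** A *projection system* on $V$ is a set $\mathcal E$ of finite-rank idempotent linear maps of $V$ such that:

- **E1:** every $x\in\mathcal L$ is the image of a member of $\mathcal E$;
- **E2:** if $P,Q\in\mathcal E$ and $QP=P$, then $PQ$ and $Q-PQ$ belong to $\mathcal E$;
- **E3:** if $P,Q\in\mathcal E$ and $PQ=0$, then $P+Q-QP\in\mathcal E$.

Following the pattern of [3, definition 4.3], we associate with $\mathcal E$ the relation
$$x⫫y\mid z\iff\text{some }P\in\mathcal E\text{ with image }y+z\text{ has }Px\le z.\tag{1}$$

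**Theorem 1.3.** The relation (1) is a complemented basic separoid.

*Proof.* P1, P4 and the basic property are immediate. If $x\le u$ and $P\in\mathcal E$ has image $x$, then $(1-P)u⫫x$, which supplies complements. For the remaining axioms, let $P$ witness $x⫫y\mid z$.

For P3, take $W\in\mathcal E$ with image $w+z$. Then $WP\in\mathcal E$ witnesses $x⫫w\mid z$.

For P5, let $Q$ witness $x⫫w\mid y+z$, and put $Q'=Q-PQ\in\mathcal E$. Then $PQ'=Q'P=0$ and $Q'x=0$. So $P+Q'$ belongs to $\mathcal E$, has the same image as $Q$, and maps $x$ into $z$.

For P2, take $Z,X\in\mathcal E$ with images $z$ and $(1-P)x$. These images have sum $x+z$. Since $PX=0$, we have $S=P+X-XP\in\mathcal E$. By E2, both $ZP$ and $S-PS=X(1-P)$ belong to $\mathcal E$. Their products in both orders vanish, so their sum belongs to $\mathcal E$. It has image $x+z$ and maps $y$ into $z$. □

**Example 1.1.** An *orthocomplementation* of a finite-dimensional space $F$ is an order-reversing involution $a\mapsto a^\perp$ of its subspaces, with $F=a\oplus a^\perp$. The *orthogonal projections* $P_a$, onto $a$ along $a^\perp$, form a projection system. Indeed, if $a\le b$ then $P_aP_b=P_a$ and $P_b-P_a=P_{b\cap a^\perp}$. If $P_aP_b=0$, then $P_bP_a=0$ and $P_a+P_b=P_{a+b}$.

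**Example 1.2.** On the lines of a two-dimensional space, take any graph with no loops and no isolated vertices. The projections onto a line along an adjacent line, together with $0$ and $1$, form a projection system. Two lines are then independent exactly when they are adjacent. This separoid is strong: the only non-trivial case of P6 has $y$ equal to the whole space, and then $x⫫y\mid z$ means $x\le z$.

**Example 1.3.** Let $F\in\mathcal L$ carry a projection system. Consider the finite-rank idempotents of $V$ that preserve $F$ and restrict to a member of that system. They inherit E2 and E3. For E1, combine the identity on $x$ with a given projection of $F$ onto $x\cap F$, and extend the resulting map $x+F\to x$ linearly to $V$. So these idempotents form a projection system on $V$.

Arbitrary graphs therefore occur in every dimension from two upwards. Some further hypothesis is needed for an algebraic classification.

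**Lemma 1.4.** In a complemented basic separoid, suppose that every hyperplane of $u\in\mathcal L$ has just one complement in $u$. Then every $x\le u$ has just one complement $x^\perp$ in $u$, and this defines an orthocomplementation.

*Proof.* Let $y,y'$ be complements of $x$. Take a line $p\le y$, with complement $r$ in $y$. Then $p$ is the complement of the hyperplane $h=x+r$. But also $h=x+(h\cap y')$, so a complement of $h\cap y'$ in $y'$ is a complement of $h$. Hence $p\le y'$, and $y=y'$.

By P2, $x^{\perp\perp}=x$. If $x\le w$ then $w^\perp⫫x$. Adding a complement of $x+w^\perp$ enlarges $w^\perp$ to a complement of $x$, so $w^\perp\le x^\perp$. □

## 2. Changing the complement

Fix a complemented basic separoid. For $x⫫y$, define
$$N(x,y)=\{T\in\operatorname{Hom}(x,y):(1+T)x⫫y\}.$$
This set contains $0$, and it parametrises the complements of $y$ in $x+y$.

**Lemma 2.1.** Let $x⫫y$ and $T\in\operatorname{Hom}(x,y)$.

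(i) Suppose $y=y_1+y_2$ with $y_1⫫y_2$, and let $T_1,T_2$ be the components of $T$. Then $T\in N(x,y)$ if and only if $T_i\in N(x,y_i)$ for $i=1,2$.

(ii) Suppose $x=x_1+x_2$ with $x_1⫫x_2$. Then $T\in N(x,y)$ if and only if $T|_{x_i}\in N(x_i,y)$ for $i=1,2$.

*Proof.* (i) Put $g=(1+T)x$ and $g_i=(1+T_i)x$. We have $g+y_2=g_1+y_2$, and $g_1+y_1=x+y_1$ is independent of $y_2$. By lemma 1.1,
$$g⫫y_1\mid y_2\iff g_1⫫y_1.$$
The same holds with the indices exchanged, which proves "only if". Conversely, suppose $g_i⫫y_i$ for both $i$. Then $g_2,y_2,y_1$ are mutually independent. Since $g\le g_2+y_1$, we get $g⫫y_2$. Together with $g⫫y_1\mid y_2$ this gives $g⫫y$.

(ii) "Only if" is P3. Conversely, put $g_i=(1+T)x_i$. If $g_1⫫y$, then $g_1,y,x_2$ are mutually independent. So $g_1$ is independent of $y+x_2=y+g_2$. If also $g_2⫫y$, it follows that $g_1+g_2⫫y$. □

Let $R(y)$ be the ring generated by $E(y)$.

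**Lemma 2.2.** Write $N=N(x,y)$, and let
$$J=\{A\in R(y):S+A(T-U)\in N\text{ for all }S,T,U\in N\}.$$
Then $J$ is a two-sided ideal of $R(y)$, and contains $QP(1-Q)$ for all $P,Q\in E(y)$.

*Proof.* Lemma 2.1(i) shows that
$$PS+(1-P)T\in N\qquad(P\in E(y);\ S,T\in N).\tag{2}$$
Iterating the defining property of $J$, or exchanging $T$ and $U$, shows that $J$ is an additive group. Let $A\in J$ and $P\in E(y)$. Then $AP\in J$, since $PT,PU\in N$. Also $PA\in J$, since
$$S+PA(T-U)=P\{S+A(T-U)\}+(1-P)S.$$

Finally, by (2), $N$ contains $T'=QS+(1-Q)T$ and $U'=QS+(1-Q)U$. It therefore contains
$$Q\{PT'+(1-P)U'\}+(1-Q)S=S+QP(1-Q)(T-U).\qquad□$$

**Corollary 2.3.** Let $x⫫y$, and let $y=w+w'$ with $w⫫w'$. Suppose that a linear involution $\sigma$ of $y$ exchanges $w$ and $w'$ and preserves the separoid on $y$. Then $\sigma\in R(y)$, and $N(x,y)$ is a left $R(y)$-module.

*Proof.* Identify $w'$ with $w$ by $\sigma$. Let $Q$ project onto $w$ along $w'$, and take $P\in E(y)$ with image the diagonal. In block form,
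$$P=\begin{pmatrix}a&b\\a&b\end{pmatrix},\qquad P':=\sigma P\sigma=\begin{pmatrix}b&a\\b&a\end{pmatrix},\qquad a+b=1.$$
Both belong to $E(y)$. Hence
$$\sigma=Q(P+P')(1-Q)+(1-Q)(P+P')Q\in J.$$
As $\sigma^2=1$, we have $J=R(y)$. Take $U=0$ in the definition of $J$. □

# Part II. Classification

We now impose three different hypotheses: the axiom P6 in section 3, closedness in section 4, and symmetry in section 5.

## 3. Strong separoids

Let $V$ be finite-dimensional, and let $F\le V$ carry an orthocomplementation. Examples 1.1 and 1.3 produce a separoid on $V$, which we can describe directly.

For $u\le V$, let $\Pi_u:u+F\to u$ be the linear map that is the identity on $u$ and the orthogonal projection onto $u\cap F$ on $F$. The members of the projection system with image $u$ are precisely the linear extensions of $\Pi_u$ to maps $V\to u$. Such an extension can be chosen to vanish on any given subspace meeting $u+F$ trivially. So (1) becomes
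$$x⫫y\mid z\iff\Pi_{y+z}\{x\cap(y+z+F)\}\le z.\tag{3}$$
For $F=0$ this is linear independence, and for $F=V$ it is orthogonal independence.

**Theorem 3.1.** Let $3\le\dim V<\infty$. Formula (3) gives a bijection between subspaces $F\le V$ equipped with an orthocomplementation and complemented basic strong separoids on $V$.

In the next three lemmas we fix a complemented basic strong separoid on such a $V$. Call a hyperplane *free* if it is independent of every line outside it.

**Lemma 3.2.** A hyperplane $H$ with two distinct complements $p,q$ is free.

*Proof.* Let $x$ be a line contained in neither $H$ nor $p+q$. Put $z=(x+p)\cap H$ and $w=(x+q)\cap H$. Since $p⫫H\mid z$ and $x\le p+z$, we have $x⫫H\mid z$. Similarly $x⫫H\mid w$. But $z\cap w=x\cap H=0$, so P6 gives $x⫫H$.

At least one such line $q'$ exists, because $V$ is not a union of two proper subspaces. Repeating the argument with $p,q'$ covers the remaining lines of $p+q$ outside $H$. □

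**Lemma 3.3.** There is a subspace $F$ such that the free hyperplanes are exactly those containing $F$.

*Proof.* By duality it suffices to show that, if $H_1\ne H_2$ are free, so is every hyperplane $H$ containing $W=H_1\cap H_2$.

Take any plane $d$ with $V=W\oplus d$, and put $\ell_i=d\cap H_i$. Freeness gives $\ell_1⫫W$ and $\ell_2⫫W+\ell_1$, so $d⫫W$. A complement of $H\cap d$ in $d$ is therefore a complement of $H$.

Since $W\ne0$, no line lies in all such planes $d$. Thus $H$ has more than one complement, and lemma 3.2 applies. □

**Lemma 3.4.** If $H$ is not free, its unique complement $p$ lies in $F$.

*Proof.* Otherwise some free hyperplane $H_0$ omits $p$. Put $W=H\cap H_0$, and let $m$ be a complement of $W$ in $H$. Then $p+m⫫W$. The line $n=(p+m)\cap H_0$ differs from $p$ and $m$, and $m⫫n$ because $H_0$ is free. As $n+m=p+m$, it follows that $n⫫m+W=H$. This contradicts uniqueness. □

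*Proof of theorem 3.1.* Given the separoid, take $F$ from lemma 3.3. By lemma 3.4, a rank-one member of $E(V)$ either vanishes on $F$ or has its image in $F$. Every member of $E(V)$ is a sum of rank-one members, as we see by splitting its image into mutually independent lines. So all members of $E(V)$ preserve $F$, and by P3 they restrict to members of $E(F)$.

Let $c$ be a complement of $F$ in $V$, and $h$ a hyperplane of $F$. Any complement of $h$ in $F$ is a complement of $h+c$, which is not free. It is therefore unique. By lemma 1.4, $E(F)$ is the set of orthogonal projections of an orthocomplementation.

Now let $P$ be any idempotent of $V$ that preserves $F$ and restricts to an orthogonal projection $P_a$. Choose lines $\ell_i$ such that
$$\operatorname{im}P=a\oplus\ell_1\oplus\dots\oplus\ell_r,\qquad\ker P=a^\perp\oplus\ell_{r+1}\oplus\dots\oplus\ell_s.$$
Each $\ell_j$ lies outside the free hyperplane $F+\sum_{i\ne j}\ell_i$. Hence $a,a^\perp,\ell_1,\dots,\ell_s$ are mutually independent, and $P\in E(V)$. By lemma 1.2, the separoid is (3).

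Conversely, (3) is a complemented basic separoid by theorem 1.3. For $z\le y$, it holds exactly when $z$ contains the fixed subspace $\Pi_y\{x\cap(y+F)\}$, which proves P6. A hyperplane $H$ containing $F$ is free, and any other has the single complement $(H\cap F)^\perp$. Thus the separoid determines $F$. Its restriction to $F$ determines the orthocomplementation. □

Example 1.2 shows that the bound on the dimension is needed. To make the answer more explicit we use the following result.

**Birkhoff–von Neumann theorem** [1]. An orthocomplementation of a $K$-space of finite dimension at least three is perpendicularity for an anisotropic Hermitian form, relative to some involution of $K$ (possibly the identity). For $K=\mathbb R$ the form can be taken to be an inner product.

## 4. Closed separoids

**Theorem 4.1.** Let $n\ge3$. A complemented basic separoid on $\mathbb R^n$ is orthogonal independence for some inner product if and only if the set of independent pairs of lines is closed.

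*Proof.* Necessity is clear. For sufficiency, no line is independent of itself. By compactness, the angle between independent lines is therefore bounded away from zero.

Let $H$ be a hyperplane, with complement $p=\mathbb Rv$. For $T\in N(p,H)$, the line through $v+Tv$ is independent of every line of $H$. So $N(p,H)$ is bounded. If $A$ belongs to the ideal $J$ of lemma 2.2, all integer multiples of $AT$ lie in $N(p,H)$, whence $AT=0$. Thus $Tv$ belongs to
$$H_0=\{h\in H:Jh=0\}.$$

The subspace $H_0$ is invariant under $R(H)$. For $P,Q\in E(H)$, both $QP(1-Q)$ and $(1-Q)PQ$ vanish on $H_0$, so $P$ and $Q$ commute there. If $H_0\ne0$, these commuting idempotents have a common eigenvector $h$. For each line $\ell\ne\mathbb Rh$ of $H$, a member of $E(H)$ with image $\ell$ must then annihilate $h$, giving $\ell⫫\mathbb Rh$. Since $\dim H\ge2$, this contradicts the angle bound.

Hence $N(p,H)=\{0\}$. Apply lemmas 1.4 and 1.2 and the Birkhoff–von Neumann theorem. □

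## 5. White separoids

In this section $V$ has a basis $e_0,e_1,\dots$. For a finite index set $A$, write $V_A$ for the span of $\{e_i:i\in A\}$. Vectors are columns, and all matrices have finitely many non-zero entries. We write $M(B)$ for the matrices with entries in $B$.

**Definition 5.1.** A complemented basic separoid on $V$ is *white* if the lines $Ke_i$ are mutually independent and every finite permutation of the basis preserves the separoid.

The model in view is that of linear forms in Gaussian white noise. P6 is not assumed.

A *Prüfer domain* is an integral domain in which every non-zero two-generated ideal is invertible. Equivalently, every finitely generated torsion-free module is projective [8]. Fields, valuation rings and principal ideal domains are examples.

**Definition 5.2.** A triple $(O,I,*)$ is *admissible* if:

(i) $O$ is a Prüfer domain with fraction field $K$, and $I$ is an ideal of $O$;

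(ii) $*$ is an automorphism of $\bar O=O/I$ whose square is the identity;

(iii) $1+a_1^*a_1+\dots+a_n^*a_n$ is a unit of $\bar O$, for all $n$ and all $a_i\in\bar O$.

We allow $I=O$, in which case (ii) and (iii) are vacuous. A bar denotes reduction modulo $I$, and on matrices $*$ denotes conjugate transpose. Put
$$\mathcal E(O,I,*)=\{P\in M(O):P^2=P,\ \bar P^*=\bar P\}.$$

**Theorem 5.1.** Let $K$ be any field.

(a) For an admissible triple, $\mathcal E(O,I,*)$ is a projection system, and its separoid is white.

(b) Every white separoid arises in this way.

(c) The ideal is determined by the separoid:
$$I=\{\lambda\in K:K(e_0+\lambda e_1)⫫Ke_1\}.\tag{4}$$
Among the triples representing a given separoid there is one with a least ring, and all the others restrict to it.

### 5.1. Construction

*Proof of (a).* Let $P,Q\in\mathcal E(O,I,*)$. Taking adjoints shows that $QP=P$ implies $\bar P\bar Q=\bar P$, and that $PQ=0$ implies $\bar Q\bar P=0$. So the matrices required by E2 and E3, which are idempotent, are self-adjoint modulo $I$.

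For E1, let $x\le V_A$. The module $O^A/(x\cap O^A)$ is torsion-free, hence projective. So $x$ is the image of an idempotent $A\times A$ matrix $Q$ over $O$. We correct $q=\bar Q$ by a formula of Kaplansky [12].

Put $c=q-q^*$ and $s=1+c^*c$. By the Cauchy–Binet formula, $\det s$ has the form in (iii), so $s$ is invertible. We have $s^*=s$ and $sq=qs=qq^*q$. It follows that $p=qq^*s^{-1}$ is self-adjoint, with $pq=q$ and $qp=p$. Lift $p$ to a matrix $B$ over $O$. Then $Q+QB(1-Q)$ is idempotent, has image $x$, and reduces to $p$.

Finally, $\mathcal E(O,I,*)$ contains the coordinate projections and is invariant under permutations. Apply theorem 1.3. □

### 5.2. The ideal

Now fix a white separoid. For $A\subseteq B$, extension by zero embeds $E(V_A)$ in $E(V_B)$. Let $\mathcal E$ be the union of these sets of matrices, and $O$ the subring of $K$ generated by their entries. Define $I$ by (4).

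**Lemma 5.2.** $O$ is a Prüfer domain with fraction field $K$, and $I$ is an ideal of $O$. For disjoint $A,B$, the set $N(V_A,V_B)$ consists of all $B\times A$ matrices over $I$.

*Proof.* For $\mu\in K$, a member of $E(V_{\{0,1\}})$ with image $K(e_0+\mu e_1)$ has rows $(c,d)$ and $(\mu c,\mu d)$, where $c+\mu d=1$. Thus $\mu$ is a ratio of elements of $O$, and $(O+O\mu)(Oc+Od)=O$. This proves the first assertion. The last follows from lemma 2.1 and permutation invariance.

If $\lambda\in I$, the projection onto $K(e_0+\lambda e_1)$ along $Ke_1$ shows that $\lambda\in O$. Next take $P\in E(V_A)$, relabelling so that $0\notin A$. Let $A'$ be a disjoint copy of $A$ that also avoids $0$. By corollary 2.3, $N(Ke_0,V_{A\cup A'})=I^{A\cup A'}$ is a module over a ring containing $P$. Hence $I$ is an additive group, and $P_{ij}I\subseteq I$ for all $i,j$. □

The next lemma shows that $I$ controls the complements of every subspace.

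**Lemma 5.3.** Let $P\in E(V_A)$, and let $P'$ be an idempotent of $V_A$ with the same kernel as $P$, or with the same image. Then $P'\in E(V_A)$ if and only if $P'-P\in M(I)$.

*Proof.* Passing to $1-P$ and $1-P'$ if necessary, assume a common kernel $y$. Put $x=\operatorname{im}P$. Then $P'=P+TP$ for some $T\in\operatorname{Hom}(x,y)$, and $P'\in E(V_A)$ means $T\in N(x,y)$.

Let $\sigma$ exchange $A$ with a disjoint copy $A'$. The subspaces $x,y,\sigma x,\sigma y$ are mutually independent, and
$$\begin{aligned}T\in N(x,y)&\iff T\in N(x,y+\sigma y)\iff\sigma T\in N(x,y+\sigma y)\\&\iff\sigma T\in N(x,\sigma y)\iff\sigma TP\in N(V_A,V_{A'}).\end{aligned}$$
The second equivalence is corollary 2.3, and the others are lemma 2.1. By lemma 5.2, the final condition says that $TP\in M(I)$. □

### 5.3. The involution

By lemma 5.3 we can define $\pi(x)=\bar P$, for any $P\in\mathcal E$ with image $x$. Projecting along a complement of $x+y$ shows that
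$$x⫫y\ \Rightarrow\ \pi(x)\pi(y)=0\ \text{ and }\ \pi(x+y)=\pi(x)+\pi(y).\tag{5}$$

For $v\in V$, let $D(v)$ be the module of row vectors $g$ over $\bar O$ with $g=g\,\pi(Kv)$. Suppose that $v\in V_A$ has coordinates in $O$, one of them equal to $1$. A member of $E(V_A)$ with image $Kv$ is then $vf$, where $f$ is one of its rows and $fv=1$. Thus $D(v)=\bar O\bar f$. We call $\bar f$ the *covector* of $v$.

**Lemma 5.4.** If $g\in D(v)$ and $Q\in\mathcal E$, then $g\bar Q\in D(Qv)$.

*Proof.* Work in a sufficiently large $V_A$. Let $w$ be a complement of $KQv$ in $\operatorname{im}Q$. Then $w$ is independent of $KQv+\ker Q$, which contains $v$. By (5), $g\,\pi(w)=0$, and so $g\bar Q=g\,\pi(KQv)$. □

For $a\in O$ and $a'\in\bar O$, write $a\rightsquigarrow a'$ if $(1,a')\in D(e_0+ae_1)$. In that case $(1,a')$ is a unit multiple of the covector, so it generates this module and $a'$ is unique. Applying lemma 5.4 to coordinate projections, and using permutation invariance, we obtain two rules for $g\in D(v)$:

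- **R1:** if $v_j=av_i$ with $i\ne j$, and $a\rightsquigarrow a'$, then $g_j=a'g_i$;
- **R2:** if $v_0=1$ and $v_j\in O$ with $j\neq0$, and $g_0$ is a unit, then $v_j\rightsquigarrow g_j/g_0$.

**Lemma 5.5.** The relation $\rightsquigarrow$ is the graph of a ring homomorphism $O\to\bar O$ that vanishes on $I$. Moreover $P_{ij}\rightsquigarrow\bar P_{ji}$ for all $P\in\mathcal E$.

*Proof.* By (4), $t\rightsquigarrow0$ for $t\in I$. The covector of $e_0+e_1$ has equal coordinates, by symmetry, and their sum is $1$. Hence $1\rightsquigarrow1$. Suppose now that $a\rightsquigarrow a'$ and $b\rightsquigarrow b'$.

1. *Products.* By R1, the covector of $v=e_0+ae_1+abe_2$ is $g=g_0(1,a',a'b')$. As $g\bar v=1$, the element $g_0$ is a unit. So $ab\rightsquigarrow a'b'$, by R2.

2. *Sums.* Put
$$v=e_0+ae_1+be_2-(a+b)e_3,\qquad u=e_1+e_2+e_3+e_4.$$
Take $uh\in E(V_{\{1,2,3,4\}})$ with $hu=1$. By symmetry the four $\bar h_i$ are equal. So $h'=(h_1,h_1,h_1,1-3h_1)$ is congruent to $h$ modulo $I$, and $h'u=1$. Lemma 5.3 gives $uh'\in\mathcal E$. This matrix annihilates $v$, so $Kv⫫Ku$.

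   By (5), the covector $g$ of $v$ satisfies $g\bar u=0$. With R1 this gives $g=g_0(1,a',b',-a'-b')$. Again $g_0$ is a unit, so $-(a+b)\rightsquigarrow-(a'+b')$. Taking $b=0$ shows that $\rightsquigarrow$ respects negatives. It therefore respects sums.

3. *Entries.* Let $P\in E(V_A)$, with $0\notin A$ and $i,j\in A$. Extend $P$ by the identity on $Ke_0$, obtaining $Q\in\mathcal E$. Since $1\rightsquigarrow1$, the row $g=(e_0+e_j)^{\mathsf T}$ belongs to $D(e_0+e_j)$. By lemma 5.4, $g\bar Q\in D(e_0+Pe_j)$. Its coordinates at $0$ and $i$ are $1$ and $\bar P_{ji}$. So $P_{ij}\rightsquigarrow\bar P_{ji}$, by R2.

The domain of $\rightsquigarrow$ is thus a subring containing the generators of $O$. □

*Proof of theorem 5.1(b) and (c).* Lemma 5.5 gives an endomorphism $*$ of $\bar O$ that exchanges $\bar P_{ij}$ and $\bar P_{ji}$ for each $P\in\mathcal E$. These elements generate $\bar O$, so its square is the identity.

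For $a_1,\dots,a_n\in O$, the covector of $e_0+\sum a_ie_i$ is $g_0(1,\bar a_1^*,\dots,\bar a_n^*)$, by R1. Hence $g_0(1+\sum\bar a_i^*\bar a_i)=1$. Thus $(O,I,*)$ is admissible, and $\mathcal E\subseteq\mathcal E(O,I,*)$.

Given $Q\in\mathcal E(O,I,*)$, choose $P\in\mathcal E$ with the same image. Then
$$\bar P=\bar P^*=(\bar Q\bar P)^*=\bar P\bar Q=\bar Q,$$
so $Q\in\mathcal E$ by lemma 5.3. The two sets coincide, and lemma 1.2 proves (b).

For (c), let $(O',I',*')$ be any admissible triple representing the separoid. By (1), each member of $E(V_A)$ is the restriction to $V_A$ of a member of $\mathcal E(O',I',*')$. Hence $E(V_A)$ consists exactly of the idempotent $A\times A$ matrices over $O'$ that are self-adjoint modulo $I'$. Applying this to the matrix with rows $(1,0)$ and $(\lambda,0)$ gives $I'=I$. It also follows that $O\subseteq O'$, and that $*'$ agrees with $*$ on the generators of $\bar O$. □

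### 5.4. Consequences

Call a white separoid *arithmetic* if $I=O$. Its projections are all the idempotent matrices over $O$. By (4), arithmetic separoids correspond bijectively to Prüfer domains with fraction field $K$. The case $O=K$ is linear independence.

**Corollary 5.6.** Over a field of positive characteristic, every white separoid is arithmetic.

*Proof.* By (iii), every positive integer is a unit of $\bar O$. So $\bar O=0$. □

The next result resembles Ostrowski's classification of absolute values. For a set $S$ of primes, let $\mathbb Z_S$ be the ring of rationals whose denominators have no prime factor in $S$.

**Corollary 5.7.** The white separoids over $\mathbb Q$ are orthogonal independence for the standard inner product, and the arithmetic separoids of the rings $\mathbb Z_S$. These are all distinct.

*Proof.* The subrings of $\mathbb Q$ are the $\mathbb Z_S$, all principal ideal domains. Suppose $I\ne O$. Positive integers are units of $\bar O$, so $I$ contains none of them. Hence $I=0$, $O=\mathbb Q$, and $*$ is the identity. Distinctness follows from (4). □

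For example, in the separoid of $\mathbb Z_S$, the lines through $e_0+e_1$ and $e_0-e_1$ are independent exactly when $2\notin S$.

**Corollary 5.8.** A white separoid is strong if and only if $I=K$ or $I=0$. It is then linear independence, or orthogonal independence for a Hermitian form $\sum u_i^*v_i$, respectively.

*Proof.* If it is strong, apply theorem 3.1 to $V_{\{0,1,2\}}$. The subspace $F$ is preserved by permutations and by coordinate projections. So it is $0$ or the whole space, and (4) gives $I=K$ or $I=0$.

Conversely, linear independence is strong [3, theorem 4.2]. If $I=0$, extend $*$ to $K$. Each $y$ is the image of just one self-adjoint idempotent, and P6 follows from (1). □

**Example 5.1.** Intermediate ideals do occur. Take $K=\mathbb R((t))$, $O=\mathbb R[[t]]$ and $I=t^kO$ with $k\ge1$, and let $*$ be the identity. For $a,b\in O$, the lines through $e_0+ae_1$ and $e_1-be_0$ are independent exactly when $a\equiv b\pmod{t^k}$. Thus perpendicularity to a fixed order in $t$ satisfies P1–P5 exactly, but violates P6.

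# Part III. Prediction and probability

Section 6 interprets the strong separoids of section 3 over the reals. Section 7 realises the arithmetic separoids by random variables.

## 6. Unbiased prediction

Consider a random vector in $\mathbb R^n$ whose covariance is known and positive definite, and whose mean is known only to lie in a given subspace. Let $V$ be the space of its linear functions. Let $F\le V$ consist of those having expectation zero for every possible mean, with the covariance as inner product.

A *linear unbiased predictor* of $v\in V$ from $u\le V$ is an element $w\in u$ with $v-w\in F$. One exists exactly when $v\in u+F$. The *best* one minimises the variance of $v-w$ [9]. It is characterised by orthogonality of $v-w$ to $u\cap F$, and so equals $\Pi_uv$. Thus (3) says:

> Whenever a member of $x$ has a linear unbiased predictor from $y$ and $z$, the best such predictor uses $z$ alone.

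Every subspace $F$, with every inner product on it, arises from such a model. Theorem 3.1 and the Birkhoff–von Neumann theorem now give the following, the cases $\dim F\le1$ being immediate.

**Corollary 6.1.** Let $n\ge3$. The prediction relations above are complemented basic strong separoids on $\mathbb R^n$. Conversely, every such separoid with $\dim F\ne2$ is one of these relations.

When $\dim F=2$, any pairing of the lines of $F$ can replace perpendicularity, and this is the only exception.

## 7. Linear forms in independent variables

Let $X_0,X_1,\dots$ be independent, identically distributed random elements of a $K$-vector space. Associate with $x\in\mathcal L$ the σ-field generated by the forms $\sum v_iX_i$, $v\in x$. Probabilistic conditional independence of these σ-fields induces a separoid on $\mathcal L$ [3, sections 1.2 and 6].

**Theorem 7.1.** Every arithmetic separoid is induced in this way. Hence so is every white separoid over $\mathbb Q$, or over a field of positive characteristic.

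*Proof.* Let $G$ be the character group of the discrete additive group $K$, with the σ-field generated by evaluations. It is a $K$-vector space under $(a\gamma)(b)=\gamma(ab)$. Put $B=O$ if $O\ne K$, and $B=0$ if $O=K$. Give each $X_i$ the Haar distribution on the annihilator of $B$.

Let $\tilde V$ be the quotient of $V$ by the group of vectors with coordinates in $B$, and $\tilde x$ the image of $x$. Then $\chi(v)=\prod X_i(v_i)$ defines a Haar-distributed character of $\tilde V$. The variables $\chi(a)$, $a\in\tilde V$, are orthonormal. Those with $a\in\tilde x$ span the $L^2$ space of the σ-field of $x$. Conditional expectation given that σ-field therefore fixes these variables and annihilates the others. So the induced relation is
$$\tilde x\cap(\tilde y+\tilde z)\subseteq\tilde z.\tag{6}$$
For $O=K$ this is linear independence.

Suppose $O\ne K$. Matrices over $O$ act on $\tilde V$, so (1) implies (6). In particular (6) is complemented. It is also basic: if $\tilde x\subseteq\tilde z$ and $P\in M(O)$ projects onto $z$, then the subspace $(1-P)x$ has all its coordinates in $O$, and so is zero. Thus (6) is white.

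Under (6), $K(e_0+\lambda e_1)$ is independent of $Ke_1$ exactly when $O\lambda\subseteq O$. So the ideal (4) equals $O$ and contains $1$. By theorem 5.1, (6) is the arithmetic separoid of $O$.

The last assertion follows from corollaries 5.6 and 5.7, using real standard normal variables for the inner product. □

For $K=\mathbb Q$ and $S=\{p\}$, the $X_i$ are uniform on the $p$-adic integers. This is the Gaussian distribution of Evans [6].

## 8. Conclusion

Once independent complements exist, the separoid axioms recover much of the algebra behind their linear models. In finite dimension at least three, P6 leaves only the combinations (3) of Dawid's two examples. Without P6, but with an infinite independent exchangeable basis, the axioms produce a Prüfer domain, an ideal measuring the non-uniqueness of complements, and an involution.

We have not classified complemented basic separoids with no further hypothesis. Examples 1.2 and 1.3 show that such a classification must allow arbitrary graphs on two-dimensional pieces. We also leave open whether theorem 5.1 has a finite-dimensional analogue, since the proofs of lemmas 5.2 and 5.3 use a spare copy of the coordinates.
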